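\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\diag}{\operatorname{diag}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Sparse Linear Regression under the Restricted Eigenvalue Condition\\
is NP-Hard when Samples are Contaminated by Outliers}
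\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sparse linear regression with i.i.d.\ bounded covariates that satisfy
the small-ball and restricted eigenvalue conditions with numerical constants.
Without noise, $O(s\log d)$ samples suffice for basis pursuit on clean data, and
for exhaustive search when fewer than a tenth of them are outliers. We prove
that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator tolerates
any constant fraction of outliers, at any polynomial sample size. This holds in
Huber's model, and also when only the responses are corrupted. In this class,
therefore, a dependence on the operator norm of the covariance is unnecessary for
statistical purposes and unavoidable for computational ones.
\end{abstract}

\section{Introduction}
The lasso asks very little of the covariates. Their variances should be bounded,
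and their covariance should be bounded from below on nearly sparse vectors, but
its largest eigenvalue plays no role. The subject of this paper is whether
tractable estimators can keep this property in the presence of outliers. The
model without outliers is
\begin{align}
\label{model:clean}
y_i=x_i^\top\beta^*+\xi_i,\qquad i=1,\dots,n,
\end{align}
where the pairs $(x_i,\xi_i)$ are i.i.d., $\Sigma=\E x_ix_i^\top$, and
$\beta^*\in\R^d$ is $s$-sparse, that is, it has at most $s$ non-zero entries.
The model with outliers is
\begin{align}
\label{model:adv}
y_i=X_i^\top\beta^*+\xi_i+\sqrt n\,\theta_i,\qquad X_i=x_i+\varrho_i,
\end{align}
where $(\varrho_i,\theta_i)$ is arbitrary on a set $\mathcal O$ of at most $o$
indices and zero elsewhere.

Sasai and Fujisawa \cite{SF} construct tractable estimators for both models when
the covariates have finite kurtosis. For large $n$, and up to factors that depend
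on moments and on the restricted eigenvalue cone, their bounds on
$\|\Sigma^{1/2}(\hat\beta-\beta^*)\|_2$ are respectively
\begin{align}
\label{eq:SF}
\frac1\kappa\sqrt{\frac{s\log(d/\delta)}{n}}
\qquad\text{and}\qquad
\frac1\kappa\sqrt{\frac{s\log(d/\delta)}{n}}
+\frac{\|\Sigma\|_{\op}^{1/2}}{\kappa_l}\sqrt{\frac on}.
\end{align}
Here $\kappa$ is the restricted eigenvalue constant, $\kappa_l^2$ is the smallest
$s$-sparse eigenvalue, and $\delta$ is the failure probability. The operator norm
enters only with the outliers, and it enters in a term that more data cannot
reduce. Other tractable estimators for a constant fraction of outliers also rely
on a well-conditioned covariance \cite{BDLS,LSLC,LN}, or on sum-of-squares
certificates for higher moments \cite{KKM,BP}. We show that some assumption of
this kind is necessary. We work with the following class, to which the theory of
basis pursuit in \cite{LM} applies.

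\begin{definition}[Bounded small-ball distribution]
\label{def:sb}
A random vector $x\in\R^d$ has a bounded small-ball distribution with constant
$\kappa>0$ if $\E x=0$, $\|x\|_\infty\le1$ almost surely, and
\begin{align}
\P\big(|\langle x,v\rangle|\ge\kappa\|v\|_2\big)\ge\tfrac14
\qquad\text{for every }v\in\R^d.
\end{align}
\end{definition}

Such a vector has $\Sigma\succeq\kappa^2I/4$, so the restricted eigenvalue
condition holds for every sparsity and every cone. Our main result is that, with
$\kappa=1/12$ and no noise, an arbitrarily small constant fraction of outliers
makes it NP-hard to improve on the estimate $\hat\beta=0$ by a constant factor. A
second version covers covariates with finite kurtosis along sparse directions.
We do not settle the case in which the kurtosis is bounded by a numerical
constant in \emph{all} directions (Remark \ref{rem:open}).

The earlier lower bounds for \eqref{model:adv} in \cite{BB,LN} are of a different
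nature. They rest on average-case conjectures or restrict the type of algorithm,
and the difficulty they describe disappears with polynomially many more samples.
Ours rests on $\mathrm{NP}\ne\mathrm{RP}$ and holds at every polynomial sample
size.

Section \ref{sec:pos} records what can be achieved under Definition
\ref{def:sb}. Section \ref{sec:neg} gives the reduction, the main theorems and
the work closest to them. All proofs are in the appendix. We write
$[k]=\{1,\dots,k\}$, and $\|\cdot\|_\infty$ is the largest absolute entry of a
vector or a matrix.

\section{Method, result and related work}
\label{sec:pos}
This section provides the benchmark for the lower bounds. Roughly, $\beta^*$ is
identifiable when $o/n<1/10$, and it can be computed efficiently when
$o/n\lesssim\kappa^2/\|\Sigma\|_{\op}$. We take $\xi_i=0$, because the lower
bounds already hold in that case.

\subsection{Method}
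Algorithm \ref{alg:lad} is a noiseless counterpart of the second estimator of
\cite{SF}. It reweights the covariates by a semidefinite program and then fits a
penalized absolute loss.

\begin{algorithm}[H]
\caption{WEIGHTED-ABSOLUTE-REGRESSION}
\label{alg:lad}
\begin{algorithmic}[1]
\REQUIRE $\{y_i,X_i\}_{i=1}^n$ and $s,o,\kappa,\Lambda$
\STATE Find $\omega\in[0,1]^n$ and a symmetric matrix $W$ such that
$\sum_i(1-\omega_i)\le o$, $\|W\|_\infty\le2\Lambda/s$ and
$\frac1n\sum_i\omega_iX_iX_i^\top\preceq\Lambda I+W$.
\STATE Return a minimizer $\hat\beta$ of
$\frac1n\sum_i\omega_i|y_i-X_i^\top\beta|+\frac{\kappa}{50\sqrt s}\|\beta\|_1$.
\end{algorithmic}
\end{algorithm}

\subsection{Result}
\begin{theorem}
\label{t:pos}
Let $x_i$ have a bounded small-ball distribution with constant $\kappa$, let
$\xi_i=0$, and let $n\ge C\kappa^{-2}s\log(2d/\delta)$ for a large numerical
constant $C$. With probability at least $1-\delta$, the following statements hold
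for all $s$-sparse $\beta^*$ and all outliers.
\begin{itemize}
\item[(i)] If $o=0$, then $\beta^*$ is the unique vector of least $\ell_1$ norm
that fits all samples.
\item[(ii)] If $o<n/10$, then $\beta^*$ is the unique $s$-sparse vector that fits
at least $n-o$ samples.
\item[(iii)] Suppose that $\Sigma\preceq\Lambda I+W_0$ with $\Lambda\ge1$ and
$\|W_0\|_\infty\le\Lambda/s$. If $n\ge Cs^2\log(2d/\delta)$ and
$o/n\le\kappa^2/(20000\Lambda)$, then Algorithm \ref{alg:lad} returns $\beta^*$.
\end{itemize}
\end{theorem}

\begin{remark}
\label{rem:pos}
For constant $\kappa$, part (iii) allows a constant fraction of outliers if
$\|\Sigma\|_{\op}=O(1)$, or if the off-diagonal entries of $\Sigma$ are
$O(1/s)$. Parts (i) and (ii) need neither condition.
\end{remark}

\subsection{Related work}
We claim no novelty for Theorem \ref{t:pos}. Its probabilistic part is the
small-ball method of \cite{Men}, and (i) is essentially in \cite{LM}. The
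semidefinite relaxation in (iii) comes from \cite{BDLS}. Cleaning the covariates
before a robust fit is the scheme of \cite{PJL,SF}.

\section{Case of a growing condition number}
\label{sec:neg}
We first describe the result informally. In Remark \ref{rem:pos}, the bounds
$O(1)$ and $O(1/s)$ cannot be relaxed to $s^\gamma$ and $s^{\gamma-1}$ for any
$\gamma>0$, whichever polynomial-time estimator is used.

The reason is as follows. Let $w$ be an unknown $k$-sparse point of a known
affine space $\cA$. Without knowing $w$, we can generate two kinds of linear
measurements of it. A functional that is constant on $\cA$ has a known value. A
random functional that involves each coordinate with probability $\varepsilon/k$
has the value zero, except with probability at most $\varepsilon$. We report zero
every time, and the exceptions become the outliers. The two kinds together detect
every direction, provided that each non-zero vector parallel to $\cA$ has many
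more than $k/\varepsilon$ non-negligible entries. The main task is to show that
finding $w$ remains NP-hard under this promise.

\subsection{Method}
\begin{definition}[Isolated point]
Let $\cA\subset\R^N$ be an affine space, and let $w\in\cA\cap\{0,1\}^N$ have
support $S$. We say that $w$ is $(k,D,B)$-isolated in $\cA$ if $|S|=k$ and every
non-zero $u\in\cA-w$ has at least $D$ indices $j\notin S$ with
$|u_j|\ge\|u\|_\infty/B$.
\end{definition}

The reduction consists of three procedures. SQUARE squares the ratio $D/k$.
ENCODE supplies hard instances in which, after one use of SQUARE, this ratio
exceeds one. SAMPLE turns an instance with a large ratio into regression data.

\subsubsection{SQUARE}
For $\cA=\{\zeta\in\R^N:M\zeta=t\}$, SQUARE returns the affine space
\begin{align}
\cA^{[2]}=\big\{Z\in\R^{N\times N}:\ Z=Z^\top,\ \ M\diag Z=t,\ \
MZ=t(\diag Z)^\top\big\}\subset\R^{N^2}.
\end{align}
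If $w\in\cA\cap\{0,1\}^N$, then $\diag(ww^\top)=w$, and so
$ww^\top\in\cA^{[2]}$.

\begin{proposition}
\label{p:square}
If $w$ is $(k,D,B)$-isolated in $\cA$, then $ww^\top$ is
$(k^2,D^2,3B^2)$-isolated in $\cA^{[2]}$.
\end{proposition}

\subsubsection{ENCODE}
A \emph{binary system} is a system of linear equations in an unknown
$\tau\in\{0,1\}^{k_0}$ whose coefficients and right-hand sides lie in
$\{0,\pm1,\pm2\}$. We always take $k_0\ge128$ to be a power of two. ENCODE
attaches a label to each unknown, and requires it to be a random hash of all the
other unknowns and labels.

\begin{algorithm}[H]
\caption{ENCODE}
\begin{algorithmic}[1]
\REQUIRE a binary system in $k_0$ unknowns
\STATE Let $R=k_0^{100}$. Introduce a real variable $\zeta_j$ for each
$j=(b,a,\ell)\in[k_0]\times\{0,1\}\times[k_0R]^{100}$. There are
$N_0=2k_0^{10101}$ variables. The indices with first entry $b$ form \emph{block}
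$b$.
\STATE Draw all $f_{b,i,j}$ and $f_j$ uniformly from $[R]$, and $f_0$ uniformly
from $[k_0R]$, independently.
\STATE Return the affine space $\cA_0$ defined by the following equations.
\begin{itemize}
\item[(E1)] The variables of each block sum to $1$.
\item[(E2)] The binary system holds with $\tau_b$ replaced by
$\sum_\ell\zeta_{(b,1,\ell)}$.
\item[(E3)] $\sum_{a,\ell}\ell_i\,\zeta_{(b,a,\ell)}
=\sum_{j\notin\text{block }b}f_{b,i,j}\,\zeta_j$ for all $b\in[k_0]$ and
$i\in[100]$.
\item[(E4)] $\sum_jf_j\zeta_j=f_0$.
\end{itemize}
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{p:encode}
Suppose that the binary system has exactly one solution. Then, with probability
at least $1/(2k_0R)$, the space $\cA_0$ contains exactly one point
$w\in\{0,1\}^{N_0}$, and $ww^\top$ is
$(k_0^2,\,1.35k_0^2,\,3N_0^{13})$-isolated in $\cA_0^{[2]}$.
\end{proposition}

By (E1) and (E2), the solution of the binary system can be read from $w$. We have
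not tried to reduce the exponents.

\subsubsection{SAMPLE}
SAMPLE adds the two kinds of measurements and spreads each coordinate over $m$
copies. The copies make it possible to have bounded entries together with a
numerical small-ball constant. The input $\bar w$ is a current guess of $w$.

\begin{algorithm}[H]
\caption{SAMPLE}
\begin{algorithmic}[1]
\REQUIRE a rational affine space $\cA\subset\R^N$, a vector $\bar w\in\R^N$, and
$D,B,\gamma$
\STATE Let $\Theta=4BN$, $m=\Theta^{2\lceil2/\gamma\rceil}$ and $d=Nm$. Let $p$
be the power of $1/2$ in $[3/D,6/D)$.
\STATE Let $(\alpha_1,\alpha_2)=(\Theta,\Theta)$ in version I, and
$(\alpha_1,\alpha_2)=(1,1/\Theta)$ in version II.
\STATE Compute a point $\zeta^0\in\cA$ and the orthogonal projection $\Pi$ onto
$(\cA-\zeta^0)^\perp$. Define the isometry $J:\R^N\to\R^d$ by
$(Jc)_{(j,l)}=c_j/\sqrt m$ for $j\in[N]$ and $l\in[m]$.
\STATE Independently draw uniform $e\in\{\pm1\}^d$ and $g\in\{\pm1\}^N$, and
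$h\in\{0,\pm1\}^N$ with i.i.d.\ symmetric entries and $\P(h_j\ne0)=p$. Let
$r=\alpha_1\Pi g+\alpha_2h$.
\STATE Return $x=\frac13\big((I-JJ^\top)e+Jr\big)$ and
$y=\frac13\big(\alpha_1\langle\Pi g,\zeta^0\rangle-\langle r,\bar w\rangle\big)$.
\end{algorithmic}
\end{algorithm}

\subsection{Result}
We say that $x$ has \emph{finite kurtosis of order $t$} if
$\E\langle x,v\rangle^4\le6(\E\langle x,v\rangle^2)^2$ for all $t$-sparse $v$.
Fix constants $\gamma\in(0,1)$ and $L\ge1$. For each sparsity $s$, define two
classes of bounded small-ball distributions.
\begin{itemize}
\item $\cP_{\mathrm I}$ consists of those with $\kappa=1/12$,
$\|\Sigma\|_{\op}\le s^\gamma$, $\|\Sigma-I/9\|_\infty\le s^{\gamma-1}$, and
finite kurtosis of order $s^{1-\gamma}$.
\item $\cP_{\mathrm{II}}$ consists of those with $\kappa=s^{-\gamma}$,
$\|\Sigma\|_{\op}\le1$, and finite kurtosis of order $Ls$.
\end{itemize}
The lower bounds use only a weak form of the contamination in \eqref{model:adv}.

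\begin{definition}
\label{def:tol}
A law $Q$ of $(x,y)$ is \emph{$\varepsilon$-contaminated over $\cP$ with
coefficient $\beta^*$} if $Q=(1-\varepsilon')Q_0+\varepsilon'Q_1$ for some
$\varepsilon'\le\varepsilon$, where $y=x^\top\beta^*$ almost surely under $Q_0$,
and the law of $x$ belongs to $\cP$ under both $Q_0$ and $Q$.

A randomized estimator \emph{tolerates $\varepsilon$ over $\cP$} if there are a
polynomial $n(d)$ and a constant $\rho\in(0,1)$ with the following property. For
all $d$, $s$, $s$-sparse $\beta^*$ and such laws $Q$ on rational points, given
$s$ and $n(d)$ independent samples from $Q$, its output satisfies
\begin{align}
\P\big(\|\hat\beta-\beta^*\|_2\le\rho\|\beta^*\|_2\big)\ge\tfrac12 .
\end{align}
Running time is measured in terms of the bit length of the input.
\end{definition}

Such a law has two readings. If the clean covariates are taken to follow $Q_0$,
it is an instance of Huber's model. If they are taken to follow $Q$, it is an
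instance of \eqref{model:adv} in which only the responses are corrupted.

\begin{theorem}
\label{t:main}
Fix any $\varepsilon>0$. If a polynomial-time estimator tolerates $\varepsilon$
over $\cP_{\mathrm I}$, then $\mathrm{NP}=\mathrm{RP}$. The same holds for
$\cP_{\mathrm{II}}$.
\end{theorem}

Under a stronger complexity assumption, the fraction of outliers may be almost
polynomially small.

\begin{theorem}
\label{t:quasi}
If a polynomial-time estimator tolerates
$\varepsilon=\exp(-(\log s)^{1-\gamma})$ over $\cP_{\mathrm I}$ or over
$\cP_{\mathrm{II}}$, then every problem in $\mathrm{NP}$ has a randomized
quasi-polynomial-time algorithm.
\end{theorem}

\begin{remark}
By Theorem \ref{t:pos}, exhaustive search handles any fraction of outliers below
$1/10$. It needs $O(s\log d)$ samples over $\cP_{\mathrm I}$ and
$O(s^{1+2\gamma}\log d)$ samples over $\cP_{\mathrm{II}}$, and these sample sizes
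also suffice for a linear program on clean data. For constant $\kappa$ and
$\|\Sigma\|_{\op}\le\Lambda=s^\gamma$, polynomial time suffices at a fraction of
order $1/\Lambda$. Theorem \ref{t:quasi} gives hardness at the fraction
$\exp(-(\log\Lambda)^{1-\gamma})$.
\end{remark}

\begin{remark}
The law of $x$ produced by SAMPLE does not involve $w$. When only the responses
are corrupted, the theorems therefore hold even if the estimator is given
$\Sigma$ and a sampler for the covariates. They also apply to regression without
sparsity, since an estimator that works for all $\beta^*$ works for sparse ones.
\end{remark}

\begin{remark}
\label{rem:open}
The class $\cP_{\mathrm I}$ has a numerical restricted eigenvalue constant, but
its kurtosis is controlled only up to sparsity $s^{1-\gamma}$. The class
$\cP_{\mathrm{II}}$ controls the kurtosis up to any constant multiple of $s$, but
its restricted eigenvalue constant is of order $s^{-\gamma}$. We do not know
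whether NP-hardness persists when both are numerical constants, or when the
kurtosis is bounded by a numerical constant in all directions. In particular, our
theorems do not exclude an improvement of \eqref{eq:SF} that makes use of the
kurtosis in dense directions.
\end{remark}

\subsection{Related work}
For Gaussian covariates, \cite{BB} derives a quadratic sample barrier from a
variant of the planted clique conjecture, and \cite{LN} proves statistical query
barriers at $s^2$ and $s^4$. For regression without sparsity, \cite{ABCS} gives
evidence that polynomially more samples are needed when $\varepsilon$ times the
condition number is large. The reductions of \cite{HM} for robust subspace
recovery and of \cite{HL} for robust mean estimation start from worst-case
problems, but assume forms of the small-set expansion hypothesis. Without
outliers, \cite{ZWJ} shows under $\mathrm{NP}\not\subset\mathrm{P/poly}$ that
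tractable estimators with sparse output must pay for a small restricted
eigenvalue on fixed designs. Over $\cP_{\mathrm I}$ the restricted eigenvalue is
constant, and all of the difficulty is caused by the outliers.

It has long been known that fitting most equations of a nearly consistent real
linear system is NP-hard \cite{GR}; see \cite{PSZ} for fine-grained versions.
These results come with no promise that the solution is identifiable, so they do
not apply to a statistical class such as that of Definition \ref{def:sb}. An
anti-concentration promise can make a real difference: it permits exact recovery
in polynomial time if the responses that may be corrupted are selected at random,
independently of the covariates \cite{DPT}.

Our reduction borrows from coding theory. ENCODE plays the role of the locally
dense codes of \cite{DMS}, where decoding is shown to be hard at any fraction
above $1/2$ of the minimum distance. Detecting rank one in a tensor square by its
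number of non-zero entries is an idea of \cite{AK}. It was carried over to the
reals, with kernels of random integer matrices, in \cite{BGLR}, which is the
closest predecessor of Proposition \ref{p:encode}. The equations of SQUARE are
those of the first level of the lifting in \cite{SA}, and uniqueness starts from
\cite{VV}. What we add is isolation that can be amplified. The usual tensor
product enlarges the gap between satisfiable and unsatisfiable instances, but not
the gap between the solution and its competitors, because it contains the vectors
$w\otimes u$. SQUARE excludes these through the diagonal. Over the reals, this
gives hardness of decoding at every constant fraction of the minimum distance,
with the quantitative control that SAMPLE requires.

\appendix

\section{Key propositions for Theorems \ref{t:main} and \ref{t:quasi}}
Proposition \ref{p:encode} is the combination of a probabilistic statement and a
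deterministic one. In both, $k=k_0$ and $N=N_0$. For $w\in\cA_0\cap\{0,1\}^N$
with support $S$, write $\cK=\cA_0-w$ and $\|u\|_*=\max_{j\notin S}|u_j|$.
Consider the following conditions.
\begin{itemize}
\item[(C0)] $w$ is the only point of $\cA_0\cap\{0,1\}^N$.
\item[(C1)] Every $a\in\cK$ with $\|a\|_*=1$ has more than $0.9k$ indices
$j\notin S$ with $|a_j|>N^{-3}$.
\item[(C2)] There are no $a,c\in\cK$, index $p\notin S$ and set $U\subset S^c$
with $|U|\le1.5k$ such that $\|a\|_*=\|c\|_*=a_p=1$, $c_p=0$, and
$|a_j|,|c_j|\le N^{-3}$ for all $j\notin S\cup U$.
\end{itemize}

\begin{proposition}
\label{p:random}
If the binary system has exactly one solution, then with probability at least
$1/(2kR)$ there is a point $w\in\cA_0\cap\{0,1\}^N$ that satisfies (C0)--(C2).
\end{proposition}

\begin{proposition}
\label{p:det}
If $w$ satisfies (C0)--(C2), then $ww^\top$ is $(k^2,1.35k^2,3N^{13})$-isolated
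in $\cA_0^{[2]}$.
\end{proposition}

The last proposition concerns SAMPLE. There $k$ and $N$ are arbitrary.

\begin{proposition}
\label{p:sample}
Let $w$ be $(k,D,B)$-isolated in $\cA\subset\R^N$, where $B$ is a positive
integer and $6\le D\le N$. Let $s_0$ be a positive integer with $Ls_0\le D-1$,
and let $s=s_0m$. Then the law of the output of SAMPLE is $(6k/D)$-contaminated
with coefficient $J(w-\bar w)$, over $\cP_{\mathrm I}$ in version I and over
$\cP_{\mathrm{II}}$ in version II.
\end{proposition}

\section{Auxiliary lemmas}
\begin{lemma}
\label{l:vv}
There is a randomized polynomial-time map from Boolean circuits with $\nu$ inputs
to binary systems with the following properties. Every solution of the system
contains a satisfying assignment of the circuit. If the circuit is satisfiable,
then the system has exactly one solution with probability $\Omega(1/\nu)$.
\end{lemma}
\begin{proof}
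The theorem of \cite{VV} is this statement with a circuit in place of the binary
system. Write that circuit with NAND gates, and introduce an unknown for each
input and each gate. For a gate with inputs $a,b$ and output $c$, introduce a
further unknown $e$ and the equation $a+b+2c-e=2$. For each $(a,b)\in\{0,1\}^2$
it has exactly one solution $(c,e)\in\{0,1\}^2$, and that solution has $c=1-ab$.
Require the output to be $1$, and adjust $k_0$ by adding unknowns that are
required to be $0$.
\end{proof}

\begin{lemma}
\label{l:Y}
Let $w\in\cA\cap\{0,1\}^N$ have support $S$, and let $\cK=\cA-w$. For
$Z\in\cA^{[2]}-ww^\top$, define $u=\diag Z$ and $Y=Z-wu^\top-uw^\top$. Then
$u\in\cK$, the matrix $Y$ is symmetric, its rows and columns belong to $\cK$, and
\begin{align}
Y_{jl}=Z_{jl}\ \ (j,l\notin S),\qquad Y_{jj}=(1-2w_j)u_j,\qquad
\|Z\|_\infty\le3\|Y\|_\infty .
\end{align}
\end{lemma}
\begin{proof}
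We have $Z=Z^\top$, $Mu=0$ and $MZ=tu^\top$. Since $Mw=t$, it follows that
$MY=tu^\top-tu^\top-0=0$. The two identities follow from the definition of $Y$.
The second gives $\|u\|_\infty\le\|Y\|_\infty$, which implies the inequality.
\end{proof}

\begin{lemma}
\label{l:thr}
Let $w$ be $k$-sparse, and let $\mu_A$ keep the $k'>k$ largest entries of $\mu$
in absolute value. Then
$\|\mu_A-w\|_2\le\big(1+\sqrt{k/(k'-k)}\big)\|\mu-w\|_2$.
\end{lemma}
\begin{proof}
Let $S$ be the support of $w$. Then
$\mu_A-w=(\mu-w)_{A\cup S}-\mu_{S\setminus A}$. By the choice of $A$,
\[
\|\mu_{S\setminus A}\|_2^2\le\frac{k}{k'-k}\|\mu_{A\setminus S}\|_2^2
\le\frac{k}{k'-k}\|\mu-w\|_2^2.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{p:square}}
Let $Z\in\cA^{[2]}-ww^\top$ be non-zero, and take $Y$ from Lemma \ref{l:Y}. Then
$Y\ne0$. Apply the isolation of $w$ to a column of $Y$ that contains an entry of
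size $\|Y\|_\infty$. It shows that at least $D$ rows $j\notin S$ contain an entry
of size at least $\|Y\|_\infty/B$. Apply it again to each of these rows. We
obtain at least $D^2$ pairs $(j,l)\in S^c\times S^c$ with
\[
|Z_{jl}|=|Y_{jl}|\ge\|Y\|_\infty/B^2\ge\|Z\|_\infty/(3B^2).
\]
These pairs lie outside the support $S\times S$ of $ww^\top$, which has $k^2$
elements. \qed

\section{Proof of Proposition \ref{p:random}}
Let $\tau$ be the solution of the binary system. The points of $\{0,1\}^N$ that
satisfy (E1) and (E2) are the vectors $w(\ell)$ with support
$\{(b,\tau_b,\ell^b):b\in[k]\}$, where
$\ell=(\ell^1,\dots,\ell^k)\in[kR]^{100k}$. Let $E_\ell$ be the event that
$w(\ell)\in\cA_0$.

\subsection{Step 1: existence}
At $w(\ell)$, the right-hand sides of (E3) are $100k$ independent sums of $k-1$
uniform elements of $[R]$. Their joint law $\pi$ is supported in $[kR]^{100k}$
and does not depend on $\ell$. So (E3) holds with probability $\pi(\ell)$.
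Independently, (E4) holds with probability $1/(kR)$. Hence
\begin{align}
\label{eq:sum}
\sum_\ell\P(E_\ell)=\frac1{kR}.
\end{align}

Fix $\ell$ with $\P(E_\ell)>0$, and let $w=w(\ell)$ have support $S$. The event
$E_\ell$ depends only on $f_0$ and on the variables $f_{b,i,j},f_j$ with
$j\in S$. Condition on any values of these for which $E_\ell$ occurs. The
variables with $j\notin S$ remain independent and uniform, and we call them
\emph{free}. We show that (C0)--(C2) hold with conditional probability at least
$1/2$. The events ``$E_\ell$ occurs and $w(\ell)$ satisfies (C0)'' are disjoint,
so the proposition then follows from \eqref{eq:sum}.

\subsection{Step 2: condition (C0)}
Fix a non-empty set $G\subset[k]$, and consider the $\ell'$ that differ from
$\ell$ exactly in the blocks of $G$. At $w(\ell')$, distinct equations of (E3)
and (E4) involve distinct free variables, so they hold independently.

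Equation (E4) contains a free variable, and so does each equation of (E3) with
$b\notin G$. Each of these holds with probability at most $1/R$. For the
equations of (E3) with $b\in G$, the joint conditional law of the right-hand
sides is the same for all the $\ell'$ under consideration. These equations say
that the right-hand sides equal $(\ell'^b)_{b\in G}$. The sum over $\ell'$ of the
probability that they all hold is therefore at most one. Thus (C0) fails with
probability at most
\[
\frac1R\sum_GR^{-100(k-|G|)}\le\frac{(1+R^{-100})^k}{R}\le\frac2R .
\]

\subsection{Step 3: conditions (C1) and (C2)}
Let $a\in\cK$ satisfy $\|a\|_*=1$ and $|a_j|\le N^{-3}$ outside $S\cup U$, where
$|U|\le1.5k$. Each block of $a$ sums to zero and contains one index of $S$, so
$\|a\|_\infty\le2k$. Define $\tilde a$ by rounding the entries in $S\cup U$ to
the nearest multiple of $1/(10k^2R)$ and setting the others to zero. Entries
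equal to $0$ or $1$ are unchanged, and each rounded entry has at most
$40k^3R+1\le k^{104}$ possible values.

The vector $a$ satisfies (E3), whose coefficients are at most $kR\le N$. So
$\tilde a$ violates each equation of (E3) by at most
\begin{align}
\label{eq:round}
kR\Big(\frac{2.5k}{20k^2R}+N\cdot N^{-3}\Big)\le\frac18+\frac1N<\frac12 .
\end{align}

Suppose that (C1) fails. After a change of sign, there is such a vector $a$ with
$|U|=\lfloor0.9k\rfloor$ and $a_p=1$ for some $p\in U$. Since $N\le k^{10102}$,
the number of possible $\tilde a$ is at most
$N^{0.9k}k^{104\cdot1.9k}\le k^{9290k}$. Fix one of them and an index $p\notin S$
with $\tilde a_p=1$. Take an equation $(b,i)$ of (E3) such that $p$ is not in
block $b$. Given the other variables, at most one value of the free variable
$f_{b,i,p}$ makes the violation smaller than $1/2$. There are $100(k-1)$ such
equations, and they are independent. Hence (C1) fails with probability at most
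\[
k^{9290k}R^{-100(k-1)}\le k^{9290k-9900k}<\tfrac18 .
\]

Suppose that (C2) fails. After changing the sign of $c$ if necessary, $c_q=1$ for
some $q\in U\setminus\{p\}$. The number of possible pairs $(\tilde a,\tilde c)$
is at most $N^{1.5k}k^{2\cdot104\cdot2.5k}\le k^{15700k}$. Fix one of them, and
indices $p,q\notin S$ with $\tilde a_p=\tilde c_q=1$ and $\tilde c_p=0$. Take an
equation $(b,i)$ such that neither index is in block $b$, and fix all its
variables except $f_{b,i,p}$ and $f_{b,i,q}$. The bound \eqref{eq:round} for
$\tilde c$ does not involve $f_{b,i,p}$ and leaves at most one value of
$f_{b,i,q}$. The bound for $\tilde a$ then leaves at most one value of
$f_{b,i,p}$. Hence (C2) fails with probability at most
\[
k^{15700k}R^{-200(k-2)}\le k^{15700k-19600k}<\tfrac18 .
\]
The three failure probabilities sum to less than $1/2$. \qed

\section{Proof of Proposition \ref{p:det}}
Each block of a vector $u\in\cK$ sums to zero and contains one index of $S$.
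Applying this to vectors, and to the rows and columns of a matrix, we obtain
\begin{align}
\label{eq:star}
\|u\|_\infty\le N\|u\|_*,\qquad
\|H\|_\infty\le N^2\max_{j,l\notin S}|H_{jl}|
\end{align}
for all $u\in\cK$ and all $H$ whose rows and columns belong to $\cK$.

Let $Z\in\cA_0^{[2]}-ww^\top$ be non-zero, and take $u$ and $Y$ from Lemma
\ref{l:Y}. By \eqref{eq:star}, $Y$ does not vanish on $S^c\times S^c$. Rescale
$Z$ so that $\max_{j,l\notin S}|Y_{jl}|=Y_{pq}=1$ for some $p,q\notin S$. Then
$\|Z\|_\infty\le3N^2$. Define
\[
U=\{j\notin S:\ \|Y_{j\cdot}\|_*>N^{-8}\}.
\]

\subsection{Case I: $|U|>1.5k$}
By (C1), every row $j\in U$ has more than $0.9k$ indices $l\notin S$ with
$|Y_{jl}|>N^{-11}$. So more than $1.35k^2$ pairs in $S^c\times S^c$ satisfy
$|Z_{jl}|=|Y_{jl}|\ge\|Z\|_\infty/(3N^{13})$, as required.

\subsection{Case II: $|U|\le1.5k$}
We show that this case contradicts (C0). Let $a=Y_{\cdot q}$, so that
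$\|a\|_*=a_p=1$. Let $c$ be either $u$ or a column $Y_{\cdot l}$ with
$l\notin S$. Since $u_j=Y_{jj}$ for $j\notin S$, in both cases $c\in\cK$,
$\|c\|_*\le1$, and $|c_j|\le N^{-8}$ outside $S\cup U$.

The vector $c-c_pa\in\cK$ vanishes at $p$, and its entries outside $S\cup U$ have
size at most $2N^{-8}$. If $\|c-c_pa\|_*>2N^{-5}$, then its normalization and $a$
would violate (C2). Therefore
\begin{align}
\label{eq:par}
\|c-c_pa\|_*\le2N^{-5}.
\end{align}

Let $\lambda=Y_{pp}=u_p$. For $j,l\notin S$, \eqref{eq:par} with $c=Y_{\cdot l}$
gives $|Y_{jl}-Y_{pl}a_j|\le2N^{-5}$, and with $c=Y_{\cdot p}$ it gives
$|Y_{lp}-\lambda a_l|\le2N^{-5}$. By symmetry of $Y$,
\[
|Y_{jl}-\lambda a_ja_l|\le4N^{-5}\qquad(j,l\notin S).
\]
Taking $(j,l)=(p,q)$ shows that $|\lambda|\ge1/2$. From \eqref{eq:star}, and from
\eqref{eq:par} with $c=u$,
\[
\|Y-\lambda aa^\top\|_\infty\le4N^{-3},\qquad
\|u-\lambda a\|_\infty\le2N^{-4}.
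\]
Substitute these bounds into $Y_{jj}=(1-2w_j)u_j$. For every $j$,
\[
|(w_j+a_j)(w_j+a_j-1)|=|a_j^2-(1-2w_j)a_j|\le10N^{-3}.
\]
So there is $w'\in\{0,1\}^N$ with $\|w+a-w'\|_\infty\le20N^{-3}$.

The point $w+a$ belongs to $\cA_0$. The equations of $\cA_0$ have integer
right-hand sides and integer coefficients of size at most $N$. Hence $w'$
violates each of them by an integer of size at most $20/N<1$, which means that
$w'\in\cA_0$. But $w'_p=1$ and $w_p=0$, contrary to (C0). \qed

\section{Proof of Proposition \ref{p:sample}}
Let $Q$ be the law of the output, let $S$ be the support of $w$, and let $Q_0$ be
the law of the output given $h_S=0$. We have $\P(h_S\ne0)\le pk\le6k/D$. Since
$J^\top J=I$ and $\Pi w=\Pi\zeta^0$,
\[
\langle x,J(w-\bar w)\rangle=\tfrac13\langle r,w-\bar w\rangle
=y+\tfrac13\alpha_2\langle h,w\rangle .
\]
So the linear model holds exactly under $Q_0$. It remains to check the law of
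$x$. Every step below is valid under both $Q$ and $Q_0$. Note that $\Theta\ge4N$,
$m\le s\le Nm$, $\sqrt m\ge\Theta^2$ and $s^\gamma\ge\Theta^4$.

\subsection{Boundedness and covariance}
The vector $x$ is symmetric, so it is centered. The matrix $JJ^\top$ averages
over copies, so the entries of $(I-JJ^\top)e$ have size at most $2$. Also
$\|r\|_\infty\le\Theta(\sqrt N+1)\le\sqrt m$. Thus $\|x\|_\infty\le1$. Moreover,
\[
9\Sigma=I-JJ^\top+JHJ^\top,\qquad H=\alpha_1^2\Pi+\alpha_2^2\,\E hh^\top,\qquad
0\preceq H\preceq2\alpha_1^2I.
\]
Hence $\|\Sigma\|_{\op}\le\alpha_1^2$, which is at most $s^\gamma$ in version I
and equals $1$ in version II. In version I, the entries of
$\Sigma-I/9=J(H-I)J^\top/9$ have size at most
$\Theta^2/m\le\Theta^3/s\le s^{\gamma-1}$.

\subsection{The small-ball condition}
Fix $v\in\R^d$, and let $c=J^\top v$ and $v^\perp=v-Jc$. Given the support of
$h$, the variable $3\langle x,v\rangle$ is a weighted sum of independent signs,
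with variance
\begin{align}
\label{eq:V}
V=\|v^\perp\|_2^2+\alpha_1^2\|\Pi c\|_2^2+\alpha_2^2\sum_{j:h_j\ne0}c_j^2
\end{align}
and fourth moment at most $3V^2$. We claim that
\begin{align}
\label{eq:dich}
\|\Pi c\|_2\ge\|c\|_2/\Theta,\quad\text{or}\quad
|c_j|\ge\|c\|_2/\Theta\ \text{ for at least $D$ indices }j\notin S .
\end{align}
Suppose that the first alternative fails. Then $u=c-\Pi c\in\cA-w$ satisfies
$\|u\|_\infty\ge\|c\|_2/(2N)>0$. By isolation, $|u_j|\ge2\|c\|_2/\Theta$ for at
least $D$ indices $j\notin S$. Since $|c_j-u_j|<\|c\|_2/\Theta$, the second
alternative holds.

In the second case, the support of $h$ meets these indices with probability at
least $1-(1-p)^D\ge0.95$. So in both cases, with probability at least $0.95$, we
have $V\ge\|v\|_2^2$ in version I and $V\ge\Theta^{-4}\|v\|_2^2$ in version II.

Given the support of $h$, the Paley--Zygmund inequality shows that
$|3\langle x,v\rangle|\ge\sqrt V/4$ with probability at least
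$(15/16)^2/3>0.29$. As $0.95\cdot0.29>1/4$, the small-ball condition holds with
constant $1/12$ in version I, and with constant $1/(12\Theta^2)\ge s^{-\gamma}$
in version II.

\subsection{The kurtosis}
It is enough to find a non-random $V_0$ with $V_0\le V\le2V_0$, because then
$3\E V^2\le6V_0\E V\le6(\E V)^2$.

In version I, let $v$ be $s^{1-\gamma}$-sparse. Since
$s^{1-\gamma}\le m/\Theta^3$, the Cauchy--Schwarz inequality gives
$\|c\|_2^2\le\Theta^{-3}\|v\|_2^2$. Take
$V_0=\|v^\perp\|_2^2\ge(1-\Theta^{-3})\|v\|_2^2$. Then
$0\le V-V_0\le2\Theta^2\|c\|_2^2\le2\|v\|_2^2/\Theta\le V_0$.

In version II, let $v$ be $Ls$-sparse, and take
$V_0=\|v^\perp\|_2^2+\|\Pi c\|_2^2$. By \eqref{eq:V}, it suffices to show that
$V_0\ge\|c\|_2^2/\Theta^2$. This is immediate in the first case of
\eqref{eq:dich}. In the second case, the indices given there have at least $Dm$
copies in total, and $Ls\le(D-1)m$. So $v$ vanishes on at least $m$ of these
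copies. On each such copy $(j,l)$,
\[
|v^\perp_{(j,l)}|=\frac{|c_j|}{\sqrt m}\ge\frac{\|c\|_2}{\Theta\sqrt m}.
\]
Hence $\|v^\perp\|_2^2\ge\|c\|_2^2/\Theta^2$. \qed

\section{Proofs of Theorems \ref{t:pos}, \ref{t:main} and \ref{t:quasi}}
\subsection{Proof of Theorem \ref{t:pos}}
Let $\phi(t)=\min\{1,(2|t|/\kappa-1)_+\}$. This function is $2/\kappa$-Lipschitz,
and $\E\phi(x_i^\top v)\ge1/4$ for unit vectors $v$. By symmetrization,
contraction and the bounded differences inequality, with probability at least
$1-\delta/2$,
\[
\sup_{\|v\|_1\le5\sqrt s}\Big|\frac1n\sum_{i=1}^n\phi(x_i^\top v)
-\E\phi(x_1^\top v)\Big|
\le\frac{C'}{\kappa}\sqrt{\frac{s\log(2d/\delta)}n}\le\frac1{20},
\]
where $C'$ is a numerical constant. On this event,
\begin{align}
\label{eq:emp}
\#\{i:|x_i^\top v|\ge\kappa\|v\|_2/2\}\ge n/5
\qquad\text{whenever }\|v\|_1\le5\sqrt s\|v\|_2 .
\end{align}

Let $v$ be the difference between a competitor and $\beta^*$. In (i) and (ii) we
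have $\|v\|_1\le2\sqrt s\|v\|_2$, and $x_i^\top v\ne0$ for at most $2o<n/5$
indices. So $v=0$ by \eqref{eq:emp}.

For (iii), Hoeffding's inequality gives
$\|\frac1n\sum_ix_ix_i^\top-\Sigma\|_\infty\le1/s$ with probability at least
$1-\delta/2$. The indicator of the clean samples is then feasible in Step 1. For
any feasible $\omega$, the Cauchy--Schwarz inequality gives
\[
\frac1n\sum_{i\in\mathcal O}\omega_i|X_i^\top v|
\le\sqrt{\frac on}\Big(\Lambda\|v\|_2^2+\frac{2\Lambda}s\|v\|_1^2\Big)^{1/2}
\le\frac\kappa{100}\Big(\|v\|_2+\frac{\|v\|_1}{\sqrt s}\Big).
\]
Take $v=\hat\beta-\beta^*$. The optimality of $\hat\beta$ and the bound
$\|\beta^*\|_1-\|\hat\beta\|_1\le2\sqrt s\|v\|_2-\|v\|_1$ yield
\[
\frac1n\sum_{i\notin\mathcal O}\omega_i|x_i^\top v|
+\frac{\kappa\|v\|_1}{100\sqrt s}\le\frac{\kappa}{20}\|v\|_2 .
\]
In particular $\|v\|_1\le5\sqrt s\|v\|_2$. By \eqref{eq:emp}, the first term is
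at least $(1/5-2o/n)\kappa\|v\|_2/2\ge0.09\kappa\|v\|_2$. Hence $v=0$. \qed

\subsection{Proof of Theorem \ref{t:main}}
Suppose that a polynomial-time estimator tolerates $\varepsilon$, with constant
$\rho$. We use it to find a satisfying assignment of a given circuit. Let
$c_\rho=\lceil1+4/(1-\rho)^2\rceil$, and let $T=2^j$ be a constant such that
\begin{align}
\label{eq:T}
1.35^T\ge\max\{6/\varepsilon,\ L(c_\rho+1)+1\}.
\end{align}

\subsubsection{Constructing the instance}
Apply Lemma \ref{l:vv}, then ENCODE, and then SQUARE $j+1$ times. In polynomial
time this gives integer equations for an affine space $\cA\subset\R^N$, where
$N=N_0^{2T}$. Suppose that the circuit is satisfiable. By Propositions
\ref{p:encode} and \ref{p:square}, with inverse polynomial probability $\cA$
contains a $(k,D,B)$-isolated point $w$, where
\[
k=k_0^{2T},\qquad D=1.35^Tk\le N,\qquad B=(9N_0^{13})^T/3 .
\]
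Taking the diagonal of $w$ repeatedly reveals a satisfying assignment. Condition
on this event. Let $k'=c_\rho k$, $s_0=k+k'$ and $s=s_0m$. By \eqref{eq:T}, we
have $D\ge6$, $6k/D\le\varepsilon$ and $Ls_0\le D-1$.

\subsubsection{Recovering the isolated point}
Start from $\bar w=0$ and repeat the following round. Draw $n(d)$ samples from
the appropriate version of SAMPLE, and run the estimator to obtain $\hat\beta$.
Keep the $k'$ largest entries of $\mu=\bar w+J^\top\hat\beta$ in absolute value,
clip them to $[0,1]$, and round them to multiples of $1/(4c_\rho N)$. The result
is the next guess $\bar w'$.

A round takes polynomial time. Indeed, $\zeta^0$ and $\Pi$ are found by Gaussian
elimination, $\sqrt m$ is an integer, and all samples are rational vectors of
polynomial bit length.

Every guess is $k'$-sparse, so $\beta^*=J(w-\bar w)$ is $s$-sparse. By
Proposition \ref{p:sample}, the guarantee of the estimator applies. Given the
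past, with probability at least $1/2$,
\[
\|\mu-w\|_2=\|J^\top(\hat\beta-\beta^*)\|_2\le\rho\|\bar w-w\|_2 .
\]
By Lemma \ref{l:thr}, keeping $k'$ entries multiplies the error by at most
$1+(1-\rho)/2$. Clipping does not increase it, and rounding adds at most
$1/(4c_\rho)\le(1-\rho)/8$. Therefore
\[
\|\bar w'-w\|_2\le\frac{1+\rho}2\|\bar w-w\|_2+\frac{1-\rho}8 .
\]
After $t$ successful rounds the error is at most $((1+\rho)/2)^t\sqrt k+1/4$.
This is below $1/2$ for some $t=O(\log k)$, and rounding to the nearest integers
then gives $w$. All $t$ rounds succeed with probability at least
$2^{-t}=k^{-O(1)}$.

\subsubsection{Conclusion}
On an arbitrary circuit, run this procedure with a polynomial time limit, and
accept only if it produces an assignment that satisfies the circuit. An
unsatisfiable circuit is never accepted. A satisfiable one is accepted with
inverse polynomial probability, and polynomially many repetitions raise this
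above $1/2$. Hence $\mathrm{NP}=\mathrm{RP}$. \qed

\subsection{Proof of Theorem \ref{t:quasi}}
Use the same reduction with a growing $T$. The definitions of $N$, $B$ and $m$
give $\log s\le\log d\le C_1T\log k_0$, where $C_1$ depends only on $\gamma$. For
$\varepsilon=\exp(-(\log s)^{1-\gamma})$, condition \eqref{eq:T} therefore
follows from
\[
T\log1.35\ge(C_1T\log k_0)^{1-\gamma}+\log\big(L(c_\rho+1)+6\big).
\]
This holds for a power of two $T=O((\log k_0)^{1/\gamma})$. The running time of
the reduction and the inverse of its success probability are then
$\exp(O(T\log k_0))$, which is quasi-polynomial in the size of the circuit. \qed

\end{document}
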